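# Forward Performance Processes in Square-Root Factor Models and a Widder's Theorem over Riccati Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all non-negative martingale functions of a $k$-dimensional square-root diffusion whose drift matrix is irreducible and stable and whose constant drift is strictly positive. The minimal ones are in one-to-one correspondence with the non-exploding solutions of the associated Riccati system, and every other one is a unique mixture of these. Apart from the constants, no minimal function is exponential-affine or an exponentially scaled eigenfunction. For the affine markets with eigenvalue equality (EVE) correlations that reduce to such a diffusion, this yields all true forward performance processes of separable power form. We also show that such a process is determined by its initial datum, and we characterize the possible initial data by moment conditions. The main tool is a uniform local limit theorem for time-inhomogeneous multitype Yule processes.

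## 1 Introduction

This paper concerns portfolio selection under forward investment criteria in incomplete markets driven by several interacting square-root factors. Such factors underlie the multifactor Heston and Cox–Ingersoll–Ross models.

Forward performance processes (FPPs) were introduced in [MZ07] and [HH07] to make optimal investment consistent across time horizons. In a factor model they solve a Hamilton–Jacobi–Bellman equation in the "wrong" time direction. One would like to know what the solutions are, which initial data admit one, and whether the initial datum determines it. For power utilities the equation can be linearized if there is a single factor [Zar01], [NZ14]. Avanesyan, Shkolnikov and Sircar [ASS18] showed that this remains true with many factors under their EVE condition. The three questions then concern the positive solutions of a linear equation $\partial_tu+\mathcal Lu=0$ on $t\ge0$.

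For the heat equation, Widder [Wid63] proved that the positive solutions are the mixtures of the functions $e^{-\zeta t}\psi(y)$, with $\psi$ a positive eigenfunction. This has been extended to operators that obey a uniform Harnack inequality, see [KT85], [NT17], [LZh19]. The classification of FPPs in [ASS18, Theorem 2.11] has the same form and assumes bounded coefficients. It therefore leaves out affine models, for which [ASS18, Section 6.3] constructs the exponential-affine solutions only. The ergodic approach of [LZa17] to mean-reverting factors also produces particular FPPs rather than a classification.

Our first main result (Theorem 2.6) is the counterpart of Widder's theorem for square-root diffusions with an irreducible stable drift matrix and a strictly positive constant drift. The minimal martingale functions are indexed by the trajectories of the Riccati system that exist for all positive times. They are not the exponential-affine functions attached to these trajectories, but limits of ratios of moments. No assumption is made on the long-time behavior of the trajectories. From this we obtain all true FPPs of separable power form in the corresponding EVE markets (Theorem 2.8). Our second set of results (Theorem 2.9 and Proposition 2.10) identifies the admissible initial data and recovers the solution and the mixing measure from them. Strictly local FPPs are not treated.

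In probabilistic terms, Theorem 2.6 determines the minimal space-time Martin boundary of a multitype branching diffusion with immigration. Such boundaries have been studied for one-dimensional diffusions and one-type branching processes [KL80], [Ove94], [AD19], and we claim no novelty in Theorem 2.6 for $k=1$. For Ornstein–Uhlenbeck processes see [COR83]. We are not aware of a description for an irreducible square-root model with $k\ge2$.

Several ingredients of the proof have precedents. Combining exponential tilting with a local limit theorem is the method of Ney and Spitzer [NS66] for random walks. Conditioning an exponential family on its convergent statistics is a theme of [Lau88]. The Yule process in Section 3 is a backbone of the kind found in [SV99]. Complete monotonicity in time, which we use after a change of clock, was exploited in [LZh19]. The main difficulty here is that the tilt follows a non-linear flow. The population then fluctuates on several scales, and neither the scales nor their directions need to converge.

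The paper is organized as follows. Section 2 states the results. Section 3 reduces the problem to a branching process, and Section 4 gives local estimates for it. Theorem 2.6 is proved in Section 5, and Theorems 2.8 and 2.9 in Section 6. Section 7 contains examples and discusses the assumptions.

## 2 Main results

Products, quotients, logarithms, integer parts and inequalities of vectors are understood componentwise. We write $|\cdot|$ for the $\ell^1$ norm, $|\cdot|_2$ for the Euclidean norm, $e_i$ for the unit vectors and $\mathbf 1=\sum_ie_i$. For $n\in\mathbb Z_+^k$ we set $y^n=\prod_iy_i^{n_i}$ and $n!=\prod_in_i!$.

### 2.1 Model

Let $W$ and $B$ be standard Brownian motions with correlation matrix $\rho$. The factor process $Y$ takes values in $\mathbb R_+^k=[0,\infty)^k$. The factors and the wealth of a portfolio $\pi$ follow

$$dY_t=(w+M^TY_t)\,dt+\kappa(Y_t)^TdB_t,\qquad \frac{dX^\pi_t}{X^\pi_t}=(\sigma(Y_t)\pi_t)^T\big(\lambda(Y_t)\,dt+dW_t\big).\tag{2.1}$$

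A portfolio is admissible if it is progressively measurable and the integrals exist. We fix a risk aversion $\gamma\in(0,\infty)\setminus\{1\}$ and put $\Gamma=(1-\gamma)/\gamma$.

**Assumption 2.1.** The functions $\sigma,\kappa,\lambda$ are continuous. For $y\in(0,\infty)^k$, the range of $\sigma(y)$ contains $\lambda(y)$ and the columns of $\rho$. The EVE condition $\rho^T\rho=pI$ holds for some $p\in[0,1]$. For some $\Lambda,b\in\mathbb R^k$ and $\lambda_0\in\mathbb R$,

$$\kappa^T\kappa=2\operatorname{diag}(y),\qquad|\lambda|_2^2=\Lambda\cdot y+\lambda_0,\qquad\Gamma\kappa^T\rho^T\lambda=\operatorname{diag}(b)\,y.\tag{2.2}$$

Up to a rescaling of the factors, this is the model of [ASS18, Section 6.3]. The last identity is the general affine one, because the $i$-th component of its left side vanishes when $y_i=0$. Let $q=1/(1+\Gamma p)$.

**Assumption 2.2.** We have $w\in(0,\infty)^k$. The matrix $M$ is irreducible, with non-negative off-diagonal entries. The equation

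$$z^2+(M+\operatorname{diag}b)z+\tfrac{\Gamma}{2q}\Lambda=0\tag{2.3}$$

has a solution $z_*\in\mathbb R^k$ for which $G:=M+\operatorname{diag}(b+2z_*)$ is *stable*, meaning that its eigenvalues have negative real parts.

**Remark 2.3.** Such a $z_*$ always exists if $\gamma>1$ and $\Lambda>0$. The left side of (2.3) is then a cooperative vector field that is negative at $0$ and positive at $-C\mathbf 1$ for large $C$. Its flow from $0$ decreases to a zero $z_*<0$. Since $G(-z_*)=\frac{\Gamma}{2q}\Lambda-z_*^2<0$, the matrix $G$ is stable.

**Definition 2.4.** Let $g\in C^{1,2}([0,\infty)\times\mathbb R_+^k)$ be positive. The process

$$U_t(x)=\gamma^\gamma\frac{x^{1-\gamma}}{1-\gamma}\,g(t,Y_t)\tag{2.4}$$

is a *local FPP of separable power form* if, for every initial time and state, $U_t(X^\pi_t)$ is a local supermartingale for all admissible $\pi$ and a local martingale for some $\pi^*$. We call it *true* if $U_t(X_t^{\pi^*})$ is always a martingale.

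### 2.2 A Widder's theorem for square-root diffusions

Let $Z$ be the diffusion on $\mathbb R_+^k$ with generator

$$\mathcal L=\sum_{i=1}^ky_i\,\partial_{y_i}^2+(w+G^Ty)\cdot\nabla.\tag{2.5}$$

**Definition 2.5.** A *martingale function* is a Borel function $u:[0,\infty)\times\mathbb R_+^k\to[0,\infty)$ with $u(s,y)=\mathbb E_y[u(t,Z_{t-s})]$ for all $s<t$ and $y$. A non-zero martingale function is *minimal* if every martingale function below it is a multiple of it.

The Riccati system of $\mathcal L$ in the "wrong" time direction is

$$\dot\Phi=-\Phi^2-G\Phi.\tag{2.6}$$

Let $\mathcal Z$ be the set of $z\in\mathbb R^k$ for which the solution $\Phi_z$ with $\Phi_z(0)=z$ exists on $[0,\infty)$. We will see that $\mathcal Z$ is a closed subset of $\mathbb R_+^k$. For $z\in\mathcal Z$, define

$$m_z=\Phi_z\,\bar y,\qquad\text{where}\quad\dot{\bar y}=w+(G+2\operatorname{diag}\Phi_z)^T\bar y,\quad\bar y(0)=0.\tag{2.7}$$

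**Theorem 2.6.** *Let $w\in(0,\infty)^k$, and let $G$ be any irreducible stable matrix with non-negative off-diagonal entries.*

*(i) For every $z\in\mathcal Z$, the limit along the integers*

$$u_z(t,y)=\lim_{T\to\infty}\frac{\mathbb E_y\big[Z_{T-t}^{\lfloor m_z(T)\rfloor}\big]}{\mathbb E_0\big[Z_T^{\lfloor m_z(T)\rfloor}\big]}\tag{2.8}$$

*exists. The map $z\mapsto u_z$ is a bijection from $\mathcal Z$ onto the set of minimal martingale functions with $u(0,0)=1$.*

*(ii) The martingale functions are exactly the functions*

$$u(t,y)=\int_{\mathcal Z}u_z(t,y)\,\nu(dz),\tag{2.9}$$

*where $\nu$ is a positive Borel measure with*

$$\int_{\mathcal Z}u_z(0,y)\,\nu(dz)<\infty\quad\text{for all }y\in\mathbb R_+^k.\tag{2.10}$$

*The measure $\nu$ is uniquely determined by $u$.*

*(iii) We have $u_0=1$. For $z\ne0$, the function $u_z$ is neither of the form $e^{\Phi(t)\cdot y+\Theta(t)}$ nor of the form $e^{-\zeta t}\psi(y)$.*

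**Remark 2.7.** For $z\neq0$, the function $u_z$ is not even a mixture of positive solutions $e^{-\zeta t}\psi_\zeta(y)$. Each part of such a mixture would give a supermartingale, and hence a martingale, since the whole does. Minimality would then leave a single $\zeta$, contrary to (iii).

### 2.3 Characterizing the FPPs

Put $\zeta_*=w\cdot z_*+\Gamma\lambda_0/(2q)$.

**Theorem 2.8.** *Under Assumptions 2.1 and 2.2, the true FPPs of separable power form are exactly the processes (2.4) with*

$$g(t,y)=\Big(e^{z_*\cdot y-\zeta_*t}\int_{\mathcal Z}u_z(t,y)\,\nu(dz)\Big)^q,\tag{2.11}$$

*where $\nu\ne0$ satisfies (2.10). The function $g$ determines $\nu$. With $u$ as in (2.9), the optimal portfolios are the solutions of*

$$\sigma(Y_t)\pi_t^*=\frac1\gamma\Big(\lambda(Y_t)+q\rho\kappa(Y_t)\big(z_*+\nabla_y\log u(t,Y_t)\big)\Big).\tag{2.12}$$

### 2.4 Finding the admissible initial data and the measure $\nu$

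Write the initial datum as $g(0,y)=(e^{z_*\cdot y}h(y))^q$, so that $h=u(0,\cdot)$. Let $\beta=\max_i|G_{ii}|$. For smooth $h$, $n\in\mathbb Z_+^k$ and $j\ge0$, set

$$h_{n,j}=\partial_y^n\Big[\prod_{l=0}^{j-1}\big(\mathcal L+\beta(|n|+l)\big)h\Big](0).\tag{2.13}$$

**Theorem 2.9.** *In the setting of Theorem 2.6, a function $h$ is the initial value of a martingale function $u$ if and only if it extends to an entire function and, for every $n$, the numbers $(h_{n,j})_{j\ge0}$ are the moments of a positive measure $\varpi_n$ on $[0,\infty)$. In this case $u$ and the $\varpi_n$ are unique, and*

$$u(t,y)=\sum_n\frac{(e^{\beta t}y)^n}{n!}\int_{[0,\infty)}e^{-\zeta(e^{\beta t}-1)/\beta}\,\varpi_n(d\zeta).\tag{2.14}$$

For $T\ge1$ and $x\in\mathbb Z_+^k$ with positive entries, exactly one positive solution of (2.6) on $[0,T]$ makes (2.7) yield $m(T)=x$ (see Section 3.2). Let $z(T,x)$ be its initial value. Put $z(T,x)=0$ for all other $x$.

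**Proposition 2.10.** *The measure $\nu$ in (2.9) is the weak limit, as $T\to\infty$ along the integers, of*

$$\sum_x\frac{\mathbb E_0[Z_T^x]}{x!}\,\partial_y^xu(T,0)\,\delta_{z(T,x)}.$$

## 3 Reduction to a branching process

In Sections 3–5, $G$ and $w$ are as in Theorem 2.6. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means comparability up to such constants.

### 3.1 Taylor coefficients

Define a matrix $\mathsf G$ indexed by $\mathbb Z_+^k$, whose only non-zero entries are

$$\mathsf G(n,n+e_i)=n_i+w_i,\qquad\mathsf G(n,n-e_i+e_j)=n_iG_{ij}\ \ (i\ne j),\qquad\mathsf G(n,n)=\sum_in_iG_{ii}.$$

Then $\mathcal L(y^x/x!)=\sum_n\mathsf G(n,x)y^n/n!$. No transition decreases $|n|$, so $a_t=e^{t\mathsf G}$ is defined through finite submatrices. Its entries are non-negative, and for $t>0$ we have $a_t(n,x)>0$ exactly when $|x|\ge|n|$. Since $Z$ has moments of all orders,

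$$\mathbb E_y[Z_t^x/x!]=\sum_na_t(n,x)\,y^n/n!.\tag{3.1}$$

We record that $a_t(0,0)=1$ and, with $\underline w=\min(1,w_1,\dots,w_k)$,

$$a_t(n,n)\ge e^{-\beta|n|t},\qquad a_t(0,n)\ge(\underline w\,te^{-\beta t})^{|n|},\qquad\sum_{|x|=L}a_t(n,x)\le C^Lt^{L-|n|}\ \ (t\le1).\tag{3.2}$$

The second bound counts only the transitions $n\to n+e_i$. The sum in the third is at most $e^{CLt}(t(L+|w|))^{L-|n|}/(L-|n|)!$.

Let $\mathcal H$ be the convex set of functions $f:[0,\infty)\times\mathbb Z_+^k\to[0,\infty]$ with $f(0,0)=1$ and

$$f(s,n)=\sum_xa_{t-s}(n,x)f(t,x),\qquad s<t.\tag{3.3}$$

Put $C_0=e^\beta/\underline w$. For $f\in\mathcal H$, (3.2) gives

$$a_1(0,n)\ge C_0^{-|n|},\qquad0<f(t,0)\le1,\qquad f(t,n)\le C_0^{|n|}\quad(t\ge1).\tag{3.4}$$

**Lemma 3.1.** *The non-zero martingale functions are the positive multiples of the series $\sum_nf(t,n)y^n/n!$, where $f\in\mathcal H$ is such that the series converges for $t=0$ and all $y$. They are positive and smooth, and they solve $\partial_tu+\mathcal Lu=0$.*

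*Proof.* For $\alpha\in\mathbb R_+^k$, the affine transform formula [DFS03] reads $\mathbb E_ye^{-\alpha\cdot Z_t}=e^{-y\cdot\psi_t(\alpha)}\,\mathbb E_0e^{-\alpha\cdot Z_t}$. Here $\dot\psi=G\psi-\psi^2$ and $\psi_0=\alpha$, and each component of $\psi_t$ is the Laplace exponent of an infinitely divisible law on $\mathbb R_+^k$.

The quadratic term gives $\psi_1(\alpha)\le C\mathbf 1$ uniformly in $\alpha$. Also $\psi_t\le e^{(t-1)G}\psi_1$. Hence these laws are compound Poisson for $t\geq1$, and the vector $\bar\psi_t$ of the total masses of their Lévy measures tends to $0$ as $t\to\infty$.

Let $u$ be a martingale function. Condition on the numbers of Poisson points in $u(s,y)=\mathbb E_yu(s+t,Z_t)$. This expresses $e^{\bar\psi_t\cdot y}u(s,y)$ as a convergent power series with non-negative coefficients. Thus $u(s,\cdot)$ is entire, and letting $t\to\infty$ shows that its Taylor coefficients are non-negative. By (3.1) and monotone convergence, the martingale property of such a series is equivalent to (3.3).

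Finally, (3.2) gives $f(t,n)\le e^{\beta|n|t}f(0,n)$, and the backward equation for $a_t$ gives $\partial_tf=-\mathsf Gf$. So the series converges for all $t$ and can be differentiated term by term. ∎

For $f\in\mathcal H$, let $Q^f_{s,n}$ be the law of the Markov chain $N$ that starts from $n$ at time $s$ and has the transition probabilities $a_{t-s}(n,x)f(t,x)/f(s,n)$. Put $Q^f=Q^f_{0,0}$ and

$$K(t,n;T,x)=a_{T-t}(n,x)/a_T(0,x).$$

An element of $\mathcal H$ is determined by its values at integer times. On these times, the $Q^f$ are exactly the laws of the chains with $N_0=0$ and the backward transition probabilities $a_t(0,n)K(t,n;t+1,x)$. We use the following standard description of such a family.

**Proposition 3.2** ([Dyn78], [DF84]). *Let $f\in\mathcal H$. Almost surely under $Q^f$, as $T\to\infty$ along the integers, $K(\cdot,\cdot\,;T,N_T)$ converges at all positive integer times to an extreme point of $\mathcal H$. The law of the limit is the unique probability measure on the extreme points with barycenter $f$. The function $f$ is extreme if and only if the tail $\sigma$-field of $Q^f$ is trivial, and then the limit equals $f$.*

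### 3.2 Riccati trajectories and Yule processes

A *trajectory* is a non-negative solution of (2.6) on an interval $[s,T]$ or $[s,\infty)$. From $\dot\Phi_i\le-\Phi_i^2+\beta\Phi_i$ we get

$$\Phi_i(t)\le\max(\Phi_i(s),\beta),\qquad\Phi_i(t)\le\beta+\frac1{t-s}.\tag{3.5}$$

Gronwall's lemma gives

$$|\Phi(s)|\le|\Phi(t)|\exp\Big(C(t-s)+C\int_s^tw\cdot\Phi\Big).\tag{3.6}$$

Let $\ell>0$ be a left Perron vector, so that $\ell^TG=-\eta\ell^T$ with $\eta>0$. There is an $\varepsilon_0>0$ such that

$$\tfrac\eta2\,\ell\cdot\Phi\le\tfrac d{dt}\,\ell\cdot\Phi\le\eta\,\ell\cdot\Phi\qquad\text{whenever }\ell\cdot\Phi\le\varepsilon_0.\tag{3.7}$$

Thus a trajectory that is below the level $\varepsilon_0$ extends to all earlier times and decays exponentially in that direction. A trajectory that has reached this level never falls below it.

For a positive trajectory $\Phi$, let $P_{s,n}=P^\Phi_{s,n}$ be the law of the following multitype Yule process with immigration, started from $n$ at time $s$:

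- an individual of type $i$ gives birth to another of type $i$ at rate $\Phi_i$;
- it changes to type $j\neq i$ at rate $G_{ij}\Phi_j/\Phi_i$;
- immigrants of type $i$ arrive at rate $w_i\Phi_i$.

We write $E_{s,n}$ for its expectation. We write $F_i^{s,t}$ for the vector of type counts at time $t$ in the family founded at time $s$ by one individual of type $i$. The process does not explode, and comparing backward equations gives

$$P_{s,n}(N_T=x)=a_{T-s}(n,x)\,\frac{\Phi(T)^x}{\Phi(s)^n}\,\exp\Big(-\int_s^Tw\cdot\Phi\Big).\tag{3.8}$$

In particular, all the laws $P^\Phi$ and $Q^f$ have the same bridges. Taking $\Phi(T)$ to be a small multiple of $\mathbf 1$ and using (3.7), we also obtain

$$a_T(0,x)\le C^{|x|+1}\qquad\text{for all }T.\tag{3.9}$$

Define

$$H(n,\vartheta)=\sum_i(n_i+w_i)e^{\vartheta_i}+\sum_{i,j}n_iG_{ij}e^{\vartheta_j-\vartheta_i}.$$

The function $\vartheta=\log\Phi$ solves $\dot\vartheta=-\nabla_nH$. The mean $m$ of $N$ solves the *mean equation* $\dot m=\nabla_\vartheta H(m,\vartheta)$. Equivalently, $m/\Phi$ solves the linear equation in (2.7). So $m_z(t)=E_{0,0}N_t$.

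The function $H$ is affine in $n$ and strictly convex in $\vartheta$. For two solutions $(m,\vartheta)$ and $(m',\vartheta')$, with $d=\vartheta'-\vartheta$, differentiation yields

$$\begin{aligned}\tfrac d{dt}\big[d\cdot(m'-m)\big]={}&\big[H(m,\vartheta')-H(m,\vartheta)-d\cdot\nabla_\vartheta H(m,\vartheta)\big]\\&+\big[H(m',\vartheta)-H(m',\vartheta')+d\cdot\nabla_\vartheta H(m',\vartheta')\big].\end{aligned}\tag{3.10}$$

Both brackets are positive unless $d=0$. This proves the uniqueness of $z(T,x)$.

For existence, parametrize trajectories by $\theta=\log\Phi(T)$. Summing (3.8) over $x$ and differentiating gives

$$\nabla_\theta\int_s^Tw\cdot\Phi=E_{s,0}N_T,\qquad\nabla_\theta\log\Phi_i(s)=EF_i^{s,T}.\tag{3.11}$$

On the open set of $\theta$ whose trajectory exists on $[s,T]$, put

$$J_s(\theta)=\int_s^Tw\cdot\Phi-\theta\cdot x.$$

If all $x_i\ge1$, the sublevel sets of $J_0$ are compact by (3.5) and (3.6). A minimizer has $E_{0,0}N_T=x$, so its initial value is $z(T,x)$.

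Call a trajectory *$\varepsilon$-regular* if $\varepsilon\le\Phi_i\le1/\varepsilon$ for all $i$.

**Lemma 3.3.** *(i) The set $\mathcal Z$ is a closed subset of $\mathbb R_+^k$. For $z\in\mathcal Z\setminus\{0\}$, the trajectory $\Phi_z$ is $\varepsilon$-regular on $[0,\infty)$ for some $\varepsilon>0$.*

*(ii) Let $0<\Phi\le A\mathbf 1$ be a trajectory on $[s,T]$, with $T\ge s+1$. Suppose that a non-negative solution of the mean equation has $\min_im_i(T)\ge c_1|m(T)|$. Then $\min_i\Phi_i\ge c|\Phi|$ on $[s,T]$, where $c$ depends only on $A,c_1,G,w$.*

*Proof.* We use the following consequence of irreducibility. If a linear system has the matrix $G$ or $G^T$ plus a bounded diagonal matrix, then all entries of its propagator over a unit time lie in $[c,C]$.

(i) When $\varphi=\min_i\Phi_i$ is negative, it satisfies $\dot\varphi\le-\varphi^2+C|\varphi|$. A global solution is therefore bounded below. Then $\Phi(t)\ge e^{(T-t)G}\Phi(T)$, and $T\to\infty$ gives $\Phi\ge0$. By (3.5), $\Phi$ is bounded and $\mathcal Z$ is closed. The equation $-\dot\Phi=(G+\operatorname{diag}\Phi)\Phi$ shows that the components of $\Phi$ are comparable. Finally, (3.7) bounds $\ell\cdot\Phi$ from below.

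(ii) By the linear equation in (2.7), the components of $m(T)/\Phi(T)$ are comparable. Hence so are those of $\Phi(T)$. The equation for $\Phi$ propagates this backward in time. ∎

## 4 Local estimates for the Yule process

In this section $\Phi$ is $\varepsilon$-regular. Constants depend only on $\varepsilon,G,w$ and any indicated indices.

Let $R(s,t)$ be the matrix with rows $EF_i^{s,t}$, and put $\mu(s,t)=E|F_1^{s,t}|$. The entries of $R(s,s+1)$ lie in $[c,C]$. Consequently, for $s\le r\le t$,

$$\begin{gathered}e^{\varepsilon(t-s)}\le\mu(s,t)\le e^{(t-s)/\varepsilon},\qquad E|F_i^{s,t}|\asymp\mu(s,t)\asymp\mu(s,r)\mu(r,t),\\R(s,t)_{ij}\asymp\mu(s,t)\quad\text{if }t\ge s+1.\end{gathered}\tag{4.1}$$

For $\theta\in\mathbb R^k$, the function $v(t)=R(t,T)\theta$ solves

$$-\dot v=\mathsf Av,\qquad(\mathsf Av)_i=\Phi_iv_i+\sum_jG_{ij}\frac{\Phi_j}{\Phi_i}(v_j-v_i).\tag{4.2}$$

This is the linearization of the equation for $\log\Phi$. If $m$ solves the mean equation, then $\xi_t(v)=v(t)\cdot(N_t-m(t))$ is a martingale. Its predictable quadratic variation has the density

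$$\sum_i(N_{t,i}+w_i)\Phi_iv_i^2+\sum_{i\ne j}N_{t,i}\,G_{ij}\frac{\Phi_j}{\Phi_i}(v_j-v_i)^2.\tag{4.3}$$

The same holds for a single family, with $w=0$. We measure all directions of fluctuation with the quadratic form

$$\|\theta\|_{s,T}^2=\mu(s,T)|\theta|_2^2+\int_s^T\mu(s,t)|v(t)|_2^2\,dt.$$

Let $V(s,T)$ be the square root of its determinant. Since $\mathsf A$ is bounded, $|v|$ changes by a bounded factor in unit time. With (4.1) this gives $\|\mathbf 1\|_{s,T}\asymp\mu(s,T)$ and, for $s\le t\le T$,

$$|v(s)|\le C\|\theta\|_{s,T},\qquad c\,\mu(s,t)\|\theta\|_{t,T}^2\le\|\theta\|_{s,T}^2\le Ce^{C(t-s)}\|\theta\|_{t,T}^2.\tag{4.4}$$

**Lemma 4.1.** *(i) For every integer $r\ge1$, we have $E|\theta\cdot F_i^{s,T}|^r+E_{s,0}|\theta\cdot N_T|^r\le C_r\|\theta\|_{s,T}^r$. If $T\ge s+2$, then $\operatorname{Var}(\theta\cdot F_i^{s,T})\ge c\|\theta\|_{s,T}^2$.*

*(ii) If $T\ge s+2$ and $\theta\in[-\pi,\pi]^k$, then*

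$$\big|Ee^{\mathrm i\theta\cdot F_i^{s,T}}\big|\le(1+\|\theta\|_{s,T}^2)^{-c},\tag{4.5}$$

$$\big|E_{s,n}\big[|N_T|^re^{\mathrm i\theta\cdot N_T}\big]\big|\le C_r(|n|+1)^r\mu(s,T)^r(1+\|\theta\|_{s,T})^{-cr}.\tag{4.6}$$

*Proof.* (i) The vectors $v_r(t)=(E(\theta\cdot F_i^{t,T})^r)_i$ satisfy $v_1=v$ and

$$-\dot v_r=\mathsf Av_r+\Phi\sum_{l=1}^{r-1}\binom rlv_lv_{r-l}.$$

Therefore

$$|v_r(s)|\le C\mu(s,T)|\theta|^r+C_r\int_s^T\mu(s,t)\sum_{l=1}^{r-1}|v_l(t)||v_{r-l}(t)|\,dt.$$

For $r=2$ this is the claimed bound. For $r\ge3$, induction and (4.4) bound the integrand by $C_r\mu(s,t)^{1-r/2}\|\theta\|_{s,T}^r$, which is integrable by (4.1). Odd absolute moments are controlled by even moments.

Under $P_{s,0}$, the variable $\theta\cdot N_T$ is compound Poisson with the cumulants $\int_s^T(w\Phi)\cdot v_r\,dt$. By (4.4) these obey the same bounds. The lower bound on the variance follows by integrating (4.3) over $[s+1,T]$ and using (4.1).

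(ii) By (i) and Taylor's formula, there is a $\delta>0$ such that

$$\big|Ee^{\mathrm i\theta\cdot F_i^{t,T}}\big|\le1-c\|\theta\|_{t,T}^2\qquad\text{if }t\le T-2\text{ and }\|\theta\|_{t,T}\le\delta.$$

Together with (i), this settles the case $\|\theta\|_{s,T}\le\delta$.

Otherwise, we claim that there are a time $\tau\in[s,T-2]$ and a constant $\varrho<1$ with

$$\|\theta\|_{\tau,T}\le C,\qquad\max_i\big|Ee^{\mathrm i\theta\cdot F_i^{\tau,T}}\big|\le\varrho.$$

If $\|\theta\|_{T-2,T}<\delta$, choose $\tau$ with $\|\theta\|_{\tau,T}=\delta$. If not, take $\tau=T-2$. Then $|\theta|\ge c$, and $F_i^{\tau,T}$ takes each of the values $e_j$ and $2e_j$ with probability at least $c$. This proves the claim. By (4.4),

$$e^{-\varepsilon(\tau-s)}\le C(1+\|\theta\|_{s,T})^{-c}.\tag{4.7}$$

The size $|F_i^{s,\tau}|$ stochastically dominates a geometric variable with mean $e^{\varepsilon(\tau-s)}$. Hence

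$$E\varrho^{|F_i^{s,\tau}|}\le\min\big(\varrho,\,e^{-\varepsilon(\tau-s)}/(1-\varrho)\big).\tag{4.8}$$

Conditioning at time $\tau$ now gives (4.5).

For (4.6), condition on $N_\tau=n'$. Then $N_T$ is a sum of $|n'|$ independent families and an independent immigration part. Expand $|N_T|^r$ into $(|n'|+1)^r$ products. Each product involves at most $r$ families, and each remaining family contributes a factor of modulus at most $\varrho$. By (i), the conditional expectation has modulus at most

$$C_r(|n'|+1)^r\varrho^{|n'|-r}\mu(\tau,T)^r\le C_r\mu(\tau,T)^r.$$

We conclude with (4.1) and (4.7). ∎

For $n\ne0$, define

$$\operatorname{gap}(s,n;T,x)=\sup_{\theta\ne0}\frac{|\theta\cdot(x-E_{s,n}N_T)|^2}{|n|\,\|\theta\|_{s,T}^2}.$$

By (4.4), the gap is $O(1/|n|)$ if $x=m(T)$ and $n=m(s)+O(1)$ for a solution $m$ of the mean equation.

**Proposition 4.2.** *Let $T\ge s+2$.*

*(i) For all sufficiently large integers $r$, all $n$ and all $x\ne0$,*

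$$P_{s,n}(N_T=x)\le\frac{C_r}{V(s,T)}\Big(\frac{(|n|+1)\mu(s,T)}{|x|}\Big)^r.$$

*(ii) For every $L$ there is an $n_0=n_0(L,\varepsilon,G,w)$ such that, if $|n|\ge n_0$ and $\operatorname{gap}(s,n;T,x)\le L$, then*

$$c_L\le|n|^{k/2}\,V(s,T)\,P_{s,n}(N_T=x)\le C.$$

*(iii) Under the conditions of (ii), for every solution $v$ of (4.2) and all $s\le t_1\le t_2\le T$,*

$$E_{s,n}\big[(\xi_{t_2}(v)-\xi_{t_1}(v))^2\,\big|\,N_T=x\big]\le C_L|n|\int_{t_1}^{t_2}\mu(s,t)|v(t)|_2^2\,dt.$$

*Proof.* (i) Apply Fourier inversion to (4.6) with $cr>k$.

(ii) By Lemma 4.1(i), the covariance matrix $\Sigma$ of $N_T$ satisfies $\theta^T\Sigma\theta\asymp|n|\|\theta\|_{s,T}^2$, and the Lyapunov ratio in every direction is $O(|n|^{-1/2})$. Hence the characteristic function of $\Sigma^{-1/2}(N_T-E_{s,n}N_T)$ at $\alpha$ tends to $e^{-|\alpha|_2^2/2}$ as $|n|\to\infty$, uniformly in $s,T,\Phi$.

The sets $\Sigma^{1/2}[-\pi,\pi]^k$ exhaust $\mathbb R^k$. On them, (4.5) bounds this characteristic function by $(1+c|\alpha|_2^2/|n|)^{-c|n|}$. For large $|n|$ the latter is dominated by a fixed integrable function. Fourier inversion gives, uniformly in $s,T,\Phi,x$,

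$$\sqrt{\det(2\pi\Sigma)}\;P_{s,n}(N_T=x)=\exp\big(-\tfrac12|\Sigma^{-1/2}(x-E_{s,n}N_T)|_2^2\big)+o(1).$$

This proves (ii). The upper bound holds for every $x$, and also without immigration.

(iii) Split the initial individuals into two nearly equal groups, and assign the immigrants to the first. This gives $N=N'+N''$ with independent summands. The increment of $\xi(v)$ splits into the corresponding centered increments $I'+I''$. By independence,

$$E\big[(I')^2;\,N_T=x\big]\le E[(I')^2]\,\sup_{x'}P(N_T''=x'),$$

and likewise for $I''$. Now use (4.3) and both bounds in (ii). ∎

## 5 Proof of Theorem 2.6

### 5.1 Construction of the minimal functions

Fix $z\in\mathcal Z\setminus\{0\}$, and write $\Phi=\Phi_z$, $m=m_z$, $n_t=\lfloor m(t)\rfloor$ and $\mu(t)=\mu(0,t)$. Constants may now depend on $z$. By (4.1), $m_i(t)+w_i\asymp\mu(t)$.

Let $\mathcal S$ be the $k$-dimensional space of solutions of (4.2) on $[0,\infty)$. Put

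$$D_{s,t}(v)=\int_s^t\mu(r)|v(r)|_2^2\,dr,\qquad\mathcal V=\{v\in\mathcal S:D_{0,\infty}(v)<\infty\}.$$

For $T\geq s+2$ we have $D_{s,T}(v)\asymp\mu(s)\|v(T)\|_{s,T}^2$. With $\xi_{t,n}(v)=v(t)\cdot(n-m(t))$, define

$$\Xi_t(n)=\sup_{v\in\mathcal S\setminus\{0\}}\frac{\xi_{t,n}(v)^2}{D_{0,t}(v)},\qquad\Delta_t(n)=\sup_{v\in\mathcal V\setminus\{0\}}\frac{\xi_{t,n}(v)^2}{D_{t,\infty}(v)}.$$

Each supremum equals the sum of $\xi_{t,n}(v)^2$ over a basis that is orthonormal for the form in the denominator.

A sequence $(T_j,x_j)$ with integers $T_j\to\infty$ is *central* if $\Xi_{T_j}(x_j)$ is bounded and $\xi_{T_j,x_j}(v)\to0$ for all $v\in\mathcal V$. The sequence $(T,n_T)$ is central, and $\Delta_t(n_t)\to0$.

A law of $N$ is *centered at $z$* if, along the integers, $\Xi_t(N_t)$ is tight and $\xi_t(v)\to0$ in probability for all $v\in\mathcal V$. Under such a law, almost every path has a central subsequence. To see this, pass to times along which the convergence is almost sure, and apply Fatou's lemma. For the same reason, if a law is centered at two points, almost every path has a subsequence that is central for both.

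A limit point $v^+$ of $R(\cdot,T)\mathbf 1/\mu(T)$ satisfies $v_i^+(t)\asymp1/\mu(t)$. Hence $v^+\in\mathcal V$ and $D_{t,\infty}(v^+)\asymp1/\mu(t)$. It follows that

$$|n|\asymp\mu(t)\qquad\text{whenever }t\ge1\text{ and }|\xi_{t,n}(v^+)|\le c.\tag{5.1}$$

This applies eventually along a central sequence. It also applies on $\{\Delta_t\le L\}$ for $t\ge t(L)$.

**Lemma 5.1.** *Let $(T_j,x_j)$ be central. There is a constant $C$ such that, for all $t$ and $n$,*

$$\limsup_{j}\,\sup_{v\in\mathcal S\setminus\{0\}}\frac{\xi_{T_j,x_j}(v)^2}{D_{t,T_j}(v)}\le C,\qquad\limsup_j\,\sup_{v\in\mathcal S\setminus\{0\}}\frac{\xi_{t,n}(v)^2}{D_{t,T_j}(v)}\le\Delta_t(n).\tag{5.2}$$

*Consequently, $\limsup_j\operatorname{gap}(t,n;T_j,x_j)\le C(1+L)$ if $\Delta_t(n)\le L$ and $t\ge t(L)$.*

*Proof.* Take maximizers $v_j$ with $D_{t,T_j}(v_j)=1$. Every subsequence has a further subsequence that converges to some $v$. By Fatou's lemma $D_{t,\infty}(v)\le1$, so $v\in\mathcal V$. This gives the second bound. For the first, note that $\xi_{T_j,x_j}(v)\to0$ and $D_{0,T_j}(v_j-v)\le4+o(1)$.

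The last assertion follows from (5.1) and the identity $v(T)\cdot(x-E_{t,n}N_T)=\xi_{T,x}(v)-\xi_{t,n}(v)$. ∎

**Lemma 5.2.** *Every central sequence has a subsequence along which $K(\cdot,\cdot\,;T_j,x_j)$ converges pointwise to a finite positive $f\in\mathcal H$, and $|N_t|\to\infty$ under $Q^f$. For all large integers $s$, all integers $t>s$ and all $v\in\mathcal S$,*

$$Q^f_{s,n_s}\big[\xi_t(v)^2\big]\le CD_{s,t}(v),\tag{5.3}$$

$$Q^f_{s,n_s}\big[\Delta_t(N_t)\big]\le C,\tag{5.4}$$

*where $Q[\cdot]$ denotes expectation and $C$ does not depend on $s,t,v$. If $\Delta_t(n)\le L$ and $t\ge t(L)$, then*

$$c_L\,\Phi(t)^{n-n_t}\le\frac{f(t,n)}{f(t,n_t)}\le C_L\,\Phi(t)^{n-n_t}.\tag{5.5}$$

We call such an $f$ a *central limit*.

*Proof.* By (3.8),

$$K(t,n;T_j,x_j)=\Phi(t)^ne^{-\int_0^tw\cdot\Phi}g_j(t,n),\qquad g_j(t,n)=\frac{P_{t,n}(N_{T_j}=x_j)}{P_{0,0}(N_{T_j}=x_j)}.$$

Fix a large $s$ and keep only the paths with $N_s=n_s$. By Lemma 5.1 and Proposition 4.2(ii), the denominator is at least $c/V(s,T_j)$ for large $j$. Proposition 4.2(i), (4.4) and (5.1) then give

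$$g_j(t,n)\le C_re^{Ct}\Big(\frac{|n|+1}{\mu(t)}\Big)^r,\qquad0\le t\le T_j-2,\tag{5.6}$$

for all large $r$, with $C$ independent of $r$.

Choose a subsequence that converges at all integer times. Since $g_j(t,n)=E_{t,n}\,g_j(t',N_{t'})$ for $t<t'\le T_j$, dominated convergence yields convergence at all times. It also shows that the limit $f$ lies in $\mathcal H$. For $r$ large, (5.6) gives $Q^f(|N_t|\le L)\to0$ for each $L$. Hence $|N_t|\to\infty$, and (3.3) shows that $f>0$.

The marginals of the bridges from $(s,n_s)$ to $(T_j,x_j)$ converge to those of $Q^f_{s,n_s}$. Apply Proposition 4.2(iii) on $[s,t]$, together with Fatou's lemma and the bound $\xi_{s,n_s}(v)^2\le CD_{s,s+1}(v)$. This gives (5.3).

For $v\in\mathcal V$, apply it on $[t,T_j]$ instead. Since $\xi_{T_j,x_j}(v)\to0$, we get $Q^f_{s,n_s}[\xi_t(v)^2]\le CD_{t,\infty}(v)$, which implies (5.4). Finally, (5.5) follows from Lemma 5.1 and Proposition 4.2(ii), applied to $n$ and to $n_t$. ∎

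**Proposition 5.3.** *There is only one central limit $f_z$, and it is an extreme point of $\mathcal H$.*

*Proof.* Let $f$ be a central limit. By (5.3) and (5.4), $Q^f_{s,n_s}$ is centered at $z$. So almost every path has a central subsequence. By Proposition 3.2, there is therefore a central limit $f^*$ that is extreme. It suffices to show that $f=f^*$ for an arbitrary central limit $f$.

Fix a large $s$, and put $Q=Q^f_{s,n_s}$ and $Q^*=Q^{f^*}_{s,n_s}$. The density $\varrho_t$ of $Q$ with respect to $Q^*$ up to time $t$ is a constant multiple of $f(t,N_t)/f^*(t,N_t)$.

Take $L$ large and $t\ge t(L)$. By (5.5), $\varrho_t$ varies by at most a factor $C_L$ on the event $\{\Delta_t(N_t)\le L\}$. By (5.4), this event has $Q^*$-probability at least $1/2$. Thus $\varrho_t\le2C_L$ on it, and

$$Q^*[\varrho_t;\,\varrho_t>2C_L]\le Q(\Delta_t(N_t)>L)\le C/L.$$

So $\varrho_t$ is a uniformly integrable $Q^*$-martingale. Its limit is tail measurable and hence constant, so $\varrho_t\equiv1$.

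We have shown that $f(t,x)=cf^*(t,x)$ for integers $t>s$ and $|x|\ge|n_s|$. Since $|N_t|\to\infty$ under both $Q^f$ and $Q^{f^*}$, the remaining $x$ contribute nothing to (3.3) in the limit $t\to\infty$. Thus $f=cf^*$, and $c=1$. ∎

**Lemma 5.4.** *Let $f\in\mathcal H$ be extreme and positive, and let (5.3) hold for all large $s$ with a constant independent of $s$. Then $Q^f$ is centered at $z$, and $f=f_z$.*

*Proof.* By tail triviality and reverse martingale convergence, the total variation distance between the laws of $N_t$ under $Q^f$ and $Q^f_{s,n_s}$ tends to $0$. Hence $\Xi_t(N_t)$ is tight under $Q^f$. For $v\in\mathcal V$ and $\delta>0$,

$$\limsup_{t\to\infty}Q^f(|\xi_t(v)|>\delta)\le C\delta^{-2}D_{s,\infty}(v).$$

The right side vanishes as $s\to\infty$, so $Q^f$ is centered. Propositions 3.2 and 5.3 then give $f=f_z$. ∎

In particular, $Q^{f_z}$ is centered at $z$. We also set $f_0(t,n)=\mathbf 1_{\{n=0\}}$. This function is extreme, because $N\equiv0$ under $Q^{f_0}$.

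### 5.2 Different trajectories give different functions

**Proposition 5.5.** *The map $z\mapsto f_z$ is injective on $\mathcal Z$.*

*Proof.* Clearly $f_z\ne f_0$ for $z\ne0$. Suppose that $f_z=f_{z'}$ with $z,z'\ne0$, and mark the objects attached to $z'$ by primes. The common law is centered at both points, so some sequence $(T_j,x_j)$ is central for both. Put

$$d=\log\Phi'-\log\Phi,\qquad\mathcal E(T)=\int_0^T(\mu+\mu')|d|_2^2\,dt.$$

Let $v_j\in\mathcal S$ and $v_j'\in\mathcal S'$ take the value $d(T_j)$ at time $T_j$. By (3.10), regularity and $m(0)=m'(0)=0$,

$$c\,\mathcal E(T_j)\le d(T_j)\cdot(m'(T_j)-m(T_j))=\xi_{T_j,x_j}(v_j)-\xi'_{T_j,x_j}(v_j').$$

Since $-\dot d=\mathsf Ad+O(|d|^2)$, variation of constants gives $|d(r)-v_j(r)|\le C\mathcal E(T_j)/\mu(r)$ for $r\le T_j$. Therefore

$$D_{t,T_j}(v_j)\le2\big(\mathcal E(T_j)-\mathcal E(t)\big)+C\mathcal E(T_j)^2/\mu(t),$$

and similarly for $v_j'$. By (5.2), for each $t$ and all large $j$,

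$$\mathcal E(T_j)\le C\sqrt{\mathcal E(T_j)-\mathcal E(t)}+C\mathcal E(T_j)\big(\mu(t)^{-1/2}+\mu'(t)^{-1/2}\big),$$

with $C$ independent of $t$. For large $t$ the last term can be absorbed into the left side. It follows that $\mathcal E(\infty)<\infty$ and $\mathcal E(\infty)\le C\sqrt{\mathcal E(\infty)-\mathcal E(t)}$. Letting $t\to\infty$ gives $d\equiv0$. ∎

### 5.3 Every minimal function comes from a trajectory

**Proposition 5.6.** *Every extreme point $f\ne f_0$ of $\mathcal H$ equals $f_z$ for some $z\in\mathcal Z\setminus\{0\}$.*

*Proof.* Write $Q=Q^f$.

*Step 1: the population diverges and stays away from the faces of the orthant.* The limit $L$ of the non-decreasing process $|N_t|$ is a constant. It is not $0$, since $f\neq f_0$. If it were finite, $f$ would vanish for $|n|>L$. For $|n|=L$, (3.3) and (3.4) would then give

$$f(s,n)\le C_0^L\,(e^{(t-s)G}\mathbf 1)^n\longrightarrow0\qquad(t\to\infty),$$

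a contradiction. So $|N_t|\to\infty$, and $f>0$.

By (3.2), (3.4) and (3.9), for a sufficiently small fixed $\delta>0$ and all $T,L\ge1$,

$$Q\big(|N_{T+\delta}|=L,\ |N_{T-\delta}|\le2L/3\big)\le C^L\delta^{L/3}\le2^{-L}.$$

Hence $|N_{T+\delta}|<\frac32|N_{T-\delta}|$ with probability tending to one.

Given such endpoints, realize the bridge through the Yule process of one fixed positive trajectory, shifted to $[T-\delta,T+\delta]$. Condition further on the final type counts of each family and of the immigration part. At least $|N_{T-\delta}|/2$ families end with a single individual. Their types at time $T$ are conditionally independent, and by irreducibility each type has probability at least $c$. By the law of large numbers, there is a $c_1>0$ with

$$Q\big(\min_iN_{T,i}\ge c_1|N_T|\big)\to1.\tag{5.7}$$

By Proposition 3.2, we can now choose integers $T_j\to\infty$ and points $x_j$ such that

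$$|x_j|\to\infty,\qquad\min_ix_{j,i}\ge c_1|x_j|,\qquad K(\cdot,\cdot\,;T_j,x_j)\to f\ \text{ at positive integer times}.\tag{5.8}$$

Let $\Phi^j$ be the trajectory with initial value $z(T_j,x_j)$, and let $m^j$ be its mean from $(0,0)$. Below, constants do not depend on $j$, and we abbreviate $(T,x)=(T_j,x_j)$.

*Step 2: $\Phi^j(0)$ is bounded.* Put $A=\max(C_0,\beta+1)$. Minimize $J_1$ over the positive trajectories on $[1,T]$ with $\Phi(1)\le A\mathbf 1$. A minimizer $\Psi$, with parameter $\theta^*$, exists by (3.5).

By (3.11), all the constraints decrease strictly in the direction $-\mathbf 1$. So there are Lagrange multipliers $n^*\in\mathbb R_+^k$ with

$$x=E^\Psi_{1,0}N_T+\sum_in_i^*\,EF_i^{1,T},\qquad n_i^*=0\ \text{ unless }\ \Psi_i(1)=A.$$

We claim that

$$\min J_0\le J_1(\theta^*)+C.\tag{5.9}$$

If $\ell\cdot\Psi(1)\le\varepsilon_0$, this follows from (3.7) by extending $\Psi$ to $[0,T]$. Otherwise, (3.7) and Lemma 3.3(ii) show that $\Psi$ is regular on $[1,T]$, uniformly in $j$. We may then apply Section 4 to $\Psi$, and $|x|\asymp(|n^*|+1)\mu(1,T)$.

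Suppose that $|n^*|$ is large, and put $n=\lfloor n^*\rfloor$. By (3.8) and Proposition 4.2(i), (ii),

$$\frac{a_{T-1}(n,x)}{a_{T-1}(0,x)}=A^{|n|}\,\frac{P^\Psi_{1,n}(N_T=x)}{P^\Psi_{1,0}(N_T=x)}\ge c_rA^{|n|}|n|^{r-k/2}.$$

By (3.4), the left side is at most $C_0^{|n|}/K(1,0;T,x)$. Since $K(1,0;T,x)\to f(1,0)>0$, taking $r>k/2$ shows that $|n^*|$ is bounded. Thus $|x|\le C\mu(1,T)$.

Now fix $\tau>1$, and let $\Psi^\circ$ be the trajectory with parameter $\theta^\circ=\theta^*-\mathbf 1/\mu(\tau,T)$. By comparison it exists on $[1,T]$, and (3.8) gives

$$\Psi_i^\circ(t)=\Psi_i(t)\,E\exp\big(-|F_i^{t,T}|/\mu(\tau,T)\big)\le\Psi_i(t).$$

At $t=\tau$ the expectation is at most $1-c$, by (4.1) and the second moment bound in Lemma 4.1(i). By (4.8), it is at most $Ce^{-c\tau}$ at $t=1$. Choose $\tau$, independently of $j$, so large that $\ell\cdot\Psi^\circ(1)\le\varepsilon_0$. Then

$$J_0(\theta^\circ)\le C+J_1(\theta^*)+|x|/\mu(\tau,T),$$

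which proves (5.9).

By (3.5), $\Phi^j$ satisfies the constraint at time $1$. Hence $\min J_0\ge\int_0^1w\cdot\Phi^j+J_1(\theta^*)$. So $\int_0^1w\cdot\Phi^j\le C$, and (3.6) bounds $\Phi^j(0)$.

By (3.5) and Lemma 3.3(ii), the components of $\Phi^j$ are now uniformly bounded and comparable on $[0,T_j]$.

*Step 3: $\Phi^j(0)$ stays away from $0$.* Suppose that $\Phi^j(0)\to0$ along a subsequence, and work under $P=P^{\Phi^j}$. Let $s_j$ be the first time with $\ell\cdot\Phi^j=\varepsilon_0$, or $T_j$ if there is none.

By (3.7), $\int_0^{s_j}|\Phi^j|\le C$, so $m^j(s_j)$ is bounded. It follows that $T_j-s_j\to\infty$, and (3.7) also gives $s_j\to\infty$. Moreover, $\Phi^j$ is uniformly regular on $[s_j,T_j]$, and $|x|\asymp\mu(s_j,T)$.

Take a large fixed $\tau$. With probability at least $c$, the process from $(0,0)$ is empty at time $s_j$ and equals $\lfloor m^j(s_j+\tau)\rfloor$ at time $s_j+\tau$. Proposition 4.2(ii) therefore gives

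$$P_{0,0}(N_T=x)\ge c/V(s_j,T).$$

Under $P_{1,e_1}$, all moments of $|N_{s_j}|$ are bounded, because the integrated birth rates are. Proposition 4.2(i) therefore gives

$$P_{1,e_1}(N_T=x)\le C/V(s_j,T).$$

By (3.8), $K(1,e_1;T,x)\le C\Phi_1^j(1)\to0$. This contradicts $f>0$.

*Step 4: identification.* Pass to any subsequence along which $\Phi^j(0)$ converges, and call the limit $z$. The $\Phi^j$ are uniformly regular on $[0,T_j]$, so $z\in\mathcal Z\setminus\{0\}$. The trajectories, their means and the solutions of (4.2) converge locally uniformly to those attached to $z$.

For large $s$ and $n_s=\lfloor m_z(s)\rfloor$, we have $\operatorname{gap}(s,n_s;T_j,x_j)\le1$ with respect to $\Phi^j$, once $j$ is large. Apply Proposition 4.2(iii) to $\Phi^j$ on $[s,t]$, and let $j\to\infty$. By (5.8) and Fatou's lemma, we obtain (5.3) with a constant independent of $s$. Lemma 5.4 gives $f=f_z$. ∎

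### 5.4 Conclusion

*Proof of Theorem 2.6.* By (3.1), the ratio in (2.8) equals $\sum_nK(t,n;T,n_T)y^n/n!$. For $z=0$ it equals $1$. For $z\neq0$, Proposition 5.3 and (5.6) show that it converges to the finite sum $u_z(t,y)=\sum_nf_z(t,n)y^n/n!$.

By Propositions 5.3, 5.5 and 5.6, $z\mapsto f_z$ is a bijection onto the extreme points of $\mathcal H$. It is Borel, as a pointwise limit of Borel maps. By the Lusin–Souslin theorem it is a Borel isomorphism. Parts (i) and (ii) now follow from Lemma 3.1 and Proposition 3.2.

For (iii), a non-constant exponential-affine martingale function with $u(0,0)=1$ corresponds to $Q^f=P^\Phi_{0,0}$ for a non-zero global trajectory $\Phi$. By (4.3), $\xi_t(v^+)$ is then an $L^2$-bounded martingale with a non-constant limit. So the tail is not trivial, and the function is not minimal.

Finally, suppose that $u_z=e^{-\zeta t}\psi(y)$ with $z\neq0$. Then $Q^{f_z}_{s,0}$ is $Q^{f_z}$ delayed by $s$. By (5.1), $c\mu(t)\le|N_t|\le C\mu(t)$ holds with probability tending to one under both laws. Hence $c\mu(t)\le C\mu(t-s)$ for large $t$. For large $s$ this contradicts (4.1). ∎

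*Proof of Proposition 2.10.* We may assume $u(0,0)=1$. The measure in the statement is the law of $z(T,N_T)$ under $Q^f=\int Q^{f_z}\nu(dz)$. So it suffices to show that $z(T,N_T)\to z$ in $Q^{f_z}$-probability. This is clear for $z=0$.

For $z\ne0$, (5.7) shows that every sequence of times has a subsequence along which (5.8) eventually holds almost surely, with $x_j=N_{T_j}$. By Steps 2–4 above, $z(T_j,x_j)$ is bounded and each of its limit points $z'$ has $f_{z'}=f_z$. Proposition 5.5 gives $z'=z$. ∎

## 6 Proofs of Theorems 2.8 and 2.9

*Proof of Theorem 2.8.* Write $g=(e^{z_*\cdot y-\zeta_*t}u)^q$. Since $w>0$, the factor process spends zero time on the boundary of the orthant. By Itô's formula and the linearization in [ASS18, Propositions 3.1 and 3.3], (2.4) is a local FPP if and only if $g^{1/q}$ is annihilated by

$$\partial_t+\sum_iy_i\partial_{y_i}^2+\big(w+(M+\operatorname{diag}b)^Ty\big)\cdot\nabla+\tfrac\Gamma{2q}(\Lambda\cdot y+\lambda_0).$$

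The optimal portfolios are then given by (2.12). By (2.3), this equation is equivalent to $\partial_tu+\mathcal Lu=0$.

Start from $(s,y)$. The process $\Pi_t=U_t(X_t^{\pi^*})/U_s(X_s^{\pi^*})$ is the stochastic exponential of

$$(1-\gamma)\int(\sigma\pi^*)^TdW+\int(\kappa\nabla\log g)^TdB.$$

Let $\tau_L$ be the first time with $|Y|\ge L$, and use $\Pi_{t\wedge\tau_L}$ as a density. By the EVE condition and $q(1+\Gamma p)=1$, the drift of $Y$ up to $\tau_L$ becomes

$$w+G^Ty+2\operatorname{diag}(y)\nabla\log u.$$

This is the drift of the Doob transform of $Z$ by $u$. Girsanov's theorem and weak uniqueness for $Z$ yield

$$\mathbb E[\Pi_t;\,\tau_L>t]=\mathbb E_y\Big[u(t,Z_{t-s});\,\sup_{r\le t-s}|Z_r|<L\Big]\Big/u(s,y).$$

Letting $L\to\infty$, we see that the local FPP is true if and only if $u$ is a martingale function. Lemma 3.1 and Theorem 2.6 finish the proof. ∎

*Proof of Theorem 2.9.* We use a classical uniqueness principle. Let $\Upsilon$ be holomorphic on $\operatorname{Re}\tau>0$ and smooth up to the boundary, with

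$$|\Upsilon^{(j)}|\le C^{j+1}(j!)^2,\qquad j\ge0.\tag{6.1}$$

If $\Upsilon^{(j)}(0)=0$ for all $j\ge 0$, then $\Upsilon\equiv0$. Indeed, Taylor's formula gives $|\Upsilon(\tau)|\le Ce^{-c/|\tau|}$ near $0$. So $\log|\Upsilon|$ is not locally integrable on the imaginary axis, which is impossible for a non-zero bounded holomorphic function.

If $h$ is entire, then $|\partial^xh(0)|\le C|x|!$. The absolute row sums of $\mathsf G$ grow linearly. Hence, for fixed $n$,

$$|h_{n,j}|\le C^{j+1}(j!)^2.\tag{6.2}$$

*Necessity and uniqueness.* Let $u=\sum_nf(t,n)y^n/n!$ be a martingale function. Then $h$ is entire by Lemma 3.1. Put

$$\tau=(e^{\beta t}-1)/\beta,\qquad\varphi_n(\tau)=e^{-\beta|n|t}f(t,n).\tag{6.3}$$

From $\partial_tf=-\mathsf Gf$ we obtain

$$(-1)^j\varphi_n^{(j)}(\tau)=e^{-\beta(|n|+j)t}\Big[\prod_{l=0}^{j-1}\big(\mathsf G+\beta(|n|+l)\big)f(t,\cdot)\Big](n).\tag{6.4}$$

For $|x|\le L$, row $x$ of $\mathsf G+\beta L$ is non-negative and supported on $\{|x'|\le L+1\}$. So (6.4) is non-negative. By Bernstein's theorem, $\varphi_n$ is the Laplace transform of a positive measure $\varpi_n$, whose moments are the $h_{n,j}$. This is (2.14). By (6.2), the Laplace transform of any measure on $[0,\infty)$ with these moments satisfies (6.1). Thus $h$ determines $\varpi_n$ and $u$.

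*Sufficiency.* Let $\varphi_n$ be the Laplace transform of $\varpi_n$, and define $f$ by (6.3). Then

$$e^{-\beta(|n|+1)t}(\partial_tf+\mathsf Gf)(t,n)=\varphi_n'+\sum_i(n_i+w_i)\varphi_{n+e_i}+\frac{\beta|n|\varphi_n+\sum_{|x|=|n|}\mathsf G(n,x)\varphi_x}{1+\beta\tau}.$$

As a function of $\tau$, the right side satisfies (6.1). By (2.13), the Taylor series of $f$ at $t=0$ is the formal series $e^{-t\mathsf G}f(0,\cdot)$. So all derivatives of the right side vanish at $0$, and $\partial_tf+\mathsf Gf=0$.

It remains to verify (3.3). For $L\ge|n|$, integrating the derivative of $\sum_{|x|\le L}a_{r-s}(n,x)f(r,x)$ over $r\in[s,t]$ gives

$$f(s,n)=\sum_{|x|\le L}a_{t-s}(n,x)f(t,x)+\int_s^t\sum_{|x|=L}a_{r-s}(n,x)\sum_i(x_i+w_i)f(r,x+e_i)\,dr.$$

Hence (3.3) holds with "$\ge$". By (3.2), this implies $f(t,x)\le C_\delta^{|x|}h(0)$ for $t\ge\delta>0$. By (3.2) again, the integral tends to $0$ as $L\to\infty$, provided $s\ge\delta$ and $t-s$ is small in terms of $\delta$. The semigroup property then gives (3.3) for all $0<s<t$. For $s=0$,

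$$f(0,n)\ge\sum_xa_t(n,x)f(t,x)=\sum_xa_\delta(n,x)f(\delta,x)\ge e^{-\beta|n|\delta}f(\delta,n).$$

The last expression tends to $f(0,n)$ as $\delta\downarrow0$. Lemma 3.1 concludes the proof. ∎

## 7 Discussion and examples

### 7.1 One factor

For $k=1$ we have $G=-\beta$, $\mathcal Z=[0,\infty)$ and $m_z(T)=wz(e^{\beta T}-1)/\beta$. The kernel $a_t$ is of negative binomial form, and (2.8) gives the Bessel-type functions

$$u_z(t,y)=\exp\Big(-\frac{wz}\beta(e^{\beta t}-1)\Big)\sum_{n\ge0}\frac{(wze^{\beta t}y)^n}{n!\,w(w+1)\cdots(w+n-1)}.$$

The doubly exponential decay of $u_z(t,0)$ shows directly that $u_z$, for $z>0$, is not a mixture of exponentially scaled eigenfunctions.

### 7.2 The space $\mathcal V$

Under $P^{\Phi_z}_{0,0}$, the martingales $\xi_t(v)$ with $v\in\mathcal V\setminus\{0\}$ have random limits. Under $Q^{f_z}$ they tend to $0$ in probability. Informally, $u_z$ arises from the exponential-affine solution by conditioning these limits to equal their means.

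If $z\neq0$ is an equilibrium of (2.6), then $\mathsf A$ is similar to $G+2\operatorname{diag}z$. In that case $\mathcal V$ corresponds to the eigenvalues whose real part exceeds half the Perron eigenvalue. This is the threshold of Kesten and Stigum [KS66]. The proof above covers the borderline case, as well as trajectories that do not converge, without a separate argument.

### 7.3 The assumptions

Parts (i) and (ii) of Theorem 2.6 extend to stable block-diagonal matrices $G$ with irreducible blocks. This includes the independent factors solved explicitly in [ASS18, Section 6.3]. Lemma 3.1 does not use irreducibility, and $\mathcal Z$, $a_t$ and $K$ factor over the blocks.

By Proposition 3.2, an extreme $f$ is then a product of subsequential limits of the block kernels. Each factor satisfies (3.3) with "$\ge$" by Fatou's lemma, and with equality because the product does. Each factor must also be extreme. Conversely, independent chains with trivial tails have a trivial joint tail.

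Our results do not cover general reducible drift matrices, matrices $G$ with Perron eigenvalue $0$, vanishing entries of $w$, or additional Gaussian factors.
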